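# Phantom Division of Labor: Exact Recovery Thresholds for a Latent Space Model Under Its Own Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A decentralized multi-agent system can fit a latent space model to its work records and publish the fit to guide its workers, whose choices then become the next records. We solve this closed loop for the Poisson maximum likelihood estimator when the numbers of workers and task types grow proportionally. Any positive reliance $\omega$ on the unpenalized summary turns sampling noise into a *phantom*: a division of labor that stands out from the noise spectrum and is orthogonal to the preferences of the workers. A scalar recursion gives the strength of the phantom and the first checkpoint at which the preferences displace it. The Baik–Ben Arous–Péché threshold is thereby replaced by a larger, discontinuous one. For preferences of small strength $\lambda$, recovery takes an explicit multiple of $\lambda^{-2}$ checkpoints when $\omega<1/2$, takes order $\lambda^{-1/(1-\omega)}$ checkpoints when $1/2<\omega<1$, and does not occur when $\omega\ge1$. One explicit ridge penalty, which does not depend on $\omega$, removes the phantom and restores the classical threshold. No smaller multiple of that penalty does.

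## 1 Introduction

Large multi-agent systems (MAS) produce more records than any one agent, or worker, can read. Zhu et al. (2026) propose AgentCue, which compresses the records into a latent space model and publishes the fitted parameters at regular checkpoints. Workers consult this statistical summary when they choose tasks. Each estimate therefore shapes the data for all later estimates.

Zhu et al. ask what such a summary ends up describing. Their Section 3.4 follows one worker and replaces the fitted participation shares by the observed shares. For reliance $\omega<1$, they find a locally stable fixed point at which the fitted affinities equal the true preferences times $1/(1-\omega)$. Their error bounds hold for the actual estimator, but the target of those bounds already contains the effect of earlier summaries. Neither result says when the summary of a large system reflects the preferences.

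That question depends on the step that the one-worker analysis removes. A rank-$d$ fit selects $d$ directions from a high-dimensional count matrix. Early on, it selects the directions in which the noise happens to be largest. Workers reinforce those directions and no others, so the next fit tends to select them again. The true preferences receive no reinforcement until they are selected. They must overtake the reinforced noise, which is harder than emerging from ordinary noise.

This paper makes three contributions.

(i) We give an exact limit for this competition, for every reliance and every latent dimension. It identifies the first checkpoint at which the summary correlates with the preferences (Theorem 1).

(ii) We derive the resulting sample requirement, which has phase transitions at $\omega=1/2$ and $\omega=1$ (Theorem 2). Without feedback, adding workers drives the required number of records per worker to zero. With any positive reliance, it does not.

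(iii) We identify the critical ridge penalty that prevents the delay (Corollary 1).

The results concern the nonconvex Poisson likelihood and the choice rule of Zhu et al., applied to the participation network. Section 5 states what they do not cover.

## 2 Background and Related Work

**Latent Space Models.** Hoff et al. (2002) introduced latent space models, and Ma et al. (2020) analyzed their likelihood-based fitting on large networks. Error bounds of that type, including those of Zhu et al. (2026), hold up to unspecified constants and so do not locate a recovery threshold.

**Learning Under Feedback.** Perdomo et al. (2020) formalized retraining on data that respond to the model. Hardt (2026) shows, for affine retraining maps, that suitable regularization steers retraining toward a model-independent signal however strong the feedback is. Corollary 1 is in that spirit, but the obstacle here is the selection of noise directions, and the critical penalty does not grow with the feedback. Chaney et al. (2018) and Burghardt and Lerman (2022) observe homogenization and run-to-run instability in simulated recommender loops. Perez et al. (2026) study how predicted links affect network evolution. A critical reinforcement of $1/2$ is classical for urns (Freedman, 1965).

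**Spiked Random Matrices.** Without feedback, a low-rank signal becomes visible at the BBP threshold (Baik et al., 2005). Benaych-Georges and Nadakuditi (2012) give the rectangular formulas, which are the case $\omega=0$ below. The motion of an outlier under added noise is described by Capitaine et al. (2011) and Allez et al. (2014), and by Bertucci et al. (2024) with a prescribed rank-one forcing. Lemma A.3 is a version of this known principle, and we prove it by the characteristic method of von Soosten and Warzel (2019). Discontinuous transitions can arise from thin spectral edges (Bocchi et al., 2026) or from crossings with outliers already present in the noise (Casaburi and Vivo, 2026). In our setting the estimator itself creates and sustains the competing outlier. To our knowledge, no exact threshold was known for a low-rank estimator that drives its own data.

**Singular Value Thresholding.** A ridge penalty on the factors acts as soft thresholding of singular values (see Cai et al., 2010), and thresholding near the noise edge is a standard denoising rule (Chatterjee, 2015). We show that the edge is also the exact boundary for sustaining a phantom.

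## 3 Methodology

### 3.1 Network Data and the Choice Rule

There are $n$ workers and $m$ task types. The entry $B^{(t)}_{ik}$ counts the works of worker $i$ in task type $k$ up to checkpoint $t$, and $B^{(0)}=0$. Given the past, the entries of $B^{(t+1)}-B^{(t)}$ are independent Poisson variables with means $m\mu\,\phi^{(t)}_{ik}$, where

$$\phi^{(t)}_{ik}=\frac{(\widehat\pi^{(t)}_{ik})^{\omega}e^{u_{ik}}}{\sum_{k'}(\widehat\pi^{(t)}_{ik'})^{\omega}e^{u_{ik'}}}.\tag{1}$$

This is the choice rule of Zhu et al. Here $u_{ik}$ is a baseline preference, $\omega\ge0$ is the reliance, and $\widehat\pi^{(t)}_{ik}$ is the published participation share, with $\widehat\pi^{(0)}_{ik}=1/m$.

**Assumption 1.** As $n\to\infty$, $m/n\to\rho\in(0,\infty)$ and $\mu\to\infty$, at any rate.

**Assumption 2.** The preference matrix is $u=\sqrt{n/\mu}\,U$, where $U=\sum_{l\le r}\lambda_l a_lb_l^\top$ and $\lambda=\lambda_1\ge\dots\ge\lambda_r>0$ are fixed. The families $(a_l)$ and $(b_l)$ are orthonormal, and their vectors have zero sums and entries $O(n^{-1/2})$. The case $u=0$ is included as $r=\lambda=0$.

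Assumption 2 places the preferences at the scale where detection is nontrivial. For $r=1$, the quantity $\lambda^2t$ is the mean of $u_{ik}^2$ times the expected number of records per worker.

### 3.2 Latent Space Model and Estimation

Fix $d\ge1$, $R>0$ and $\kappa\in[0,1]$. Write $\eta_{ik}=\beta_i+\gamma_k+z_i^\top w_k$, where $z_i,w_k\in\mathbb R^d$ are the rows of $Z$ and $W$. At checkpoint $t$, the MAS takes any minimizer of

$$\sum_{i,k}\bigl\{e^{\eta_{ik}}-B^{(t)}_{ik}\eta_{ik}\bigr\}+\frac{\zeta_t}{2}\bigl(\|Z\|_F^2+\|W\|_F^2\bigr),\qquad \zeta_t=\kappa\sqrt{t\mu}\,(\sqrt n+\sqrt m),\tag{2}$$

subject to $\mathbf 1^\top Z=\mathbf 1^\top W=0$, $\mathbf 1^\top\beta=0$ and $\|z_i\|,\|w_k\|\le R$. It publishes $\widehat\pi^{(t)}_{ik}\propto e^{\widehat\eta_{ik}}$. A minimizer exists when all row and column totals of $B^{(t)}$ are positive. Otherwise the MAS publishes uniform shares. The case $\kappa=0$ is maximum likelihood.

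Let $J$ denote the centering projection in either dimension. The normalized counts and the normalized fitted affinities are

$$\bar Y_t=\frac{B^{(t)}-t\mu\mathbf 1\mathbf 1^\top}{\sqrt{n\mu}},\qquad \widehat Y_t=J\bar Y_tJ,\qquad X_t=t\sqrt{\mu/n}\,\widehat Z^{(t)}\widehat W^{(t)\top}.$$

The fixed point of Zhu et al. reads $X_t/t=U/(1-\omega)$. Write $\sigma_j(\cdot)$ for the $j$th largest singular value. If $(\widehat a,\widehat b)$ is the leading singular pair of $X_t$, define the overlap $\mathcal O_t=\widehat a^\top U\widehat b/\lambda$. For $r=1$, it is the product of the cosines between the fitted and true directions.

### 3.3 Feedback of the Statistical Summary

Define the noise edge $x_t^{\rm e}=(1+\sqrt\rho)\sqrt t$, the critical strength $\theta_t^{\rm e}=\rho^{1/4}\sqrt t$, and $\tau_t=\kappa x_t^{\rm e}$. Without feedback, a spike of strength $\theta$ produces the singular value

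$$x_t(\theta)=\frac{\sqrt{(\theta^2+t)(\theta^2+\rho t)}}{\theta}\quad(\theta>\theta_t^{\rm e}),\qquad x_t(\theta)=x_t^{\rm e}\quad(\theta\le\theta_t^{\rm e}).$$

Let $x_t^{-1}$ be the inverse of $x_t$ on $[\theta^{\rm e}_t,\infty)$, extended by the value $\theta_t^{\rm e}$ below the edge. The *phantom strength* $\theta_t$ is defined by $\theta_1=\theta_1^{\rm e}$ and

$$\theta_t^+=x_t^{-1}\Bigl(x_t(\theta_t)+\frac\omega t\{x_t(\theta_t)-\tau_t\}\Bigr),\qquad \theta_{t+1}=\max\{\theta_t^+,\theta_{t+1}^{\rm e}\}.\tag{3}$$

The first equation describes reinforcement of the published singular value. The second says that fresh noise leaves the strength unchanged unless the noise spectrum absorbs the outlier. The preferences have strength $\lambda t$, so we define the *recovery time*

$$T_*=\min\{t\ge1:\lambda t>\theta_t\}\in\mathbb N\cup\{\infty\}.$$

## 4 Main Results

### 4.1 The Phantom and the Recovery Time

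Put

$$\Omega(\psi)=\frac{\psi^2-\rho}{\psi\sqrt{(\psi+1)(\psi+\rho)}}\qquad(\psi\ge\sqrt\rho).$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\lambda t\ne\theta_t$ for all $t$. Fix $t\ge1$ and let $n\to\infty$. Limits are in probability.*

*(a) If $t<T_*$, then for every $j\le d$,*
$$\sigma_j(\widehat Y_t)\to x_t(\theta_t),\qquad \sigma_j(X_t)\to x_t(\theta_t)-\tau_t,\qquad \|U^\top X_t\|+\|X_tU^\top\|\to0 .$$

*(b) If $t=T_*$, then $\sigma_1(X_t)\to x_t(\lambda t)-\tau_t>0$ and $\mathcal O_t\to\Omega(\lambda^2t)>0$.*

*(c) Let $t>T_*$. Suppose that $d=r=1$, or that $\theta_s>\theta_s^{\rm e}$ for all $s>T_*$. Then there is $c_t>0$ such that $\mathbb P(\mathcal O_t\ge c_t)\to1$.*

*(d) Let $\kappa=0$, $\omega<1$, $r\le d$ and $\max\{\omega,1/2\}<\alpha<1$. There is a constant $C$, independent of $t$, such that*
$$\mathbb P\bigl\{\|X_t/t-U/(1-\omega)\|\le Ct^{\alpha-1}\bigr\}\to1 .$$

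Part (a) describes the phantom. Whenever $\theta_t>\theta_t^{\rm e}$, the counts have $d$ singular values a fixed distance above the noise edge, even if $u=0$. An edge test calibrated without feedback then reports $d$ latent dimensions with probability tending to one. Workers do divide their labor along these directions, but the directions are orthogonal to their preferences. Parts (b) and (c) describe the takeover by the preferences. Part (d) shows that the fixed point of Zhu et al. is the eventual limit for $\omega<1$.

### 4.2 Dependence on the Reliance

**Theorem 2.** *Let $\kappa=0$. For $\omega<1/2$, put*
$$\psi_\omega=\frac{\omega(1+\rho)+\sqrt{\rho+\omega^2(1-\rho)^2}}{1-2\omega}.\tag{4}$$
*For $\omega>1/2$, there is a constant $K=K(\omega,\rho)\in(0,\infty)$ such that the last two rows below hold. The first two rows hold as stated.*

| Reliance | Phantom as $t\to\infty$ | Recovery time as $\lambda\to0$ | Limit of $\Omega(\lambda^2T_*)$ |
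|---|---|---|---|
| $0\le\omega<1/2$ | $\theta_t^2\sim\psi_\omega t$ | $T_*\sim\psi_\omega\lambda^{-2}$ | $\Omega(\psi_\omega)$ |
| $\omega=1/2$ | $\theta_t^2\sim(1+\rho)\,t\log t$ | $T_*\sim2(1+\rho)\lambda^{-2}\log(1/\lambda)$ | $1$ |
| $1/2<\omega<1$ | $\theta_t\sim Kt^\omega$ | $T_*\sim(K/\lambda)^{1/(1-\omega)}$ | $1$ |
| $\omega\ge1$ | $\theta_t\sim Kt^\omega$ | $T_*=\infty$ for $\lambda<\inf_t\theta_t/t$, which is positive | not defined |

At $\omega=0$, formula (4) gives the BBP threshold $\psi_0=\sqrt\rho$, where the overlap starts continuously from zero. For $0<\omega<1/2$, we have $\psi_\omega>\sqrt\rho$, and the overlap jumps. When $\rho=1$, the threshold is $(1+2\omega)/(1-2\omega)$ and the jump is $4\omega/(1+2\omega)$.

The cost is largest when workers outnumber task types. The open-loop threshold $\sqrt\rho$ vanishes as $\rho\to0$, because workers pool their evidence. In contrast, (4) gives
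$$\psi_\omega\ge\frac{2\omega}{1-2\omega}\qquad\text{for every }\rho.$$
With 100 workers per task type, a reliance of $1/4$ raises the threshold from $0.1$ to about $1.04$.

### 4.3 The Critical Penalty

**Corollary 1.** *(a) If $\kappa=1$, then $\theta_t=\theta_t^{\rm e}$ for all $t$ and all $\omega\ge0$, so $T_*=\lfloor\sqrt\rho/\lambda^2\rfloor+1$. Under the conditions of Theorem 1, $X_t\to0$ for $t<T_*$, and at $T_*$ the overlap has its open-loop limit.*

*(b) If $\kappa<1$ and $\omega>0$, then $\liminf_{t\to\infty}\theta_t^2/t>\sqrt\rho$ and $\liminf_{\lambda\to0}\lambda^2T_*>\sqrt\rho$.*

The critical penalty in (2) is
$$\zeta_t=\sqrt{\text{expected records per worker}}+\sqrt{\text{expected records per task type}}.$$
It requires no knowledge of $\omega$ or $u$. Part (b) also shows that, for $\kappa<1$ and $\omega>0$, Theorem 1(c) applies to all $d$ and $r$ once $\lambda$ is small.

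## 5 Discussion

When a low-rank summary drives its own data, structure that is clearly visible in the records need not reflect any preference. The delay that this structure causes has an exact formula, and a penalty at the noise edge eliminates it.

The results have four limits. First, we fit the participation network alone, whereas AgentCue fits it jointly with a collaboration network. Second, we assume growing counts per pair and nearly uniform baseline activity. Third, $n\to\infty$ at each fixed checkpoint, so we make no claim about horizons that grow with $n$. Fourth, persistence of the overlap after $T_*$ is proved only under the conditions in Theorem 1(c) and (d). The joint fit and the sparse regime are the natural next problems.

---

# Supplementary File

## A Theoretical Development

Section A.1 fixes notation and a Gaussian coupling. Section A.2 proves the random matrix lemmas, and Section A.3 reduces the Poisson loop to a loop of singular value decompositions. Sections A.4–A.6 prove the main results.

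### A.1 Notation and Coupling

The checkpoint is fixed, and constants may depend on it. The symbol $o(1)$ means convergence to zero in probability, in operator norm for matrices. "Bounded" means at most a constant with probability tending to one. We write $\|\cdot\|_\infty$ for the largest absolute entry and $\|\cdot\|_*$ for the nuclear norm.

Doubly centered matrices are maps from $\mathbf 1_m^\perp$ to $\mathbf 1_n^\perp$. For such a matrix $M$, define on $\mathcal E=\mathbf 1_n^\perp\oplus\mathbf 1_m^\perp$
$$\widetilde M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad \mathcal R_t(\theta;M)=\begin{pmatrix}f_1I&-M\\-M^\top&f_2I\end{pmatrix}^{-1},\qquad f_1=\theta+\frac{\rho t}\theta,\quad f_2=\theta+\frac t\theta .$$
For $\theta>\theta^{\rm e}_t$ and $x=x_t(\theta)$, we have $f_1f_2=x^2$. The diagonal blocks of $\mathcal R_t$ are $f_2(x^2-MM^\top)^{-1}$ and $f_1(x^2-M^\top M)^{-1}$.

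Let $k_n=o(n)$ be any deterministic sequence. We use four terms.

- A *sparse* vector is the projection onto $\mathcal E$ of a random unit vector with at most $k_n$ nonzero entries. It may depend arbitrarily on the data, so statements about all sparse vectors are uniform statements. Its norm is $1-o(1)$.
- A bounded vector $v$ is *diffuse* if $y^\top v=o(1)$ for every sparse $y$. The vectors $a_l,b_l$ are diffuse.
- A *small block* is a random index set $\mathcal I\times\mathcal K$ with $|\mathcal I|,|\mathcal K|\le k_n$.
- An *additive* matrix has the form $v\mathbf 1^\top+\mathbf 1v'^\top$. Additive matrices form the orthogonal complement of the doubly centered ones.

On a small block, a bounded additive matrix has Frobenius norm $o(1)$. The same holds for $pq^\top$ when $p$ and $q$ are diffuse.

Let $G_s$ be an $n\times m$ matrix of independent standard Brownian motions, with filtration $\mathcal F_s$. We generate $(B^{(t+1)}-B^{(t)})_{ik}$ as the increasing quantile transform of $g_{ik}=(G_{t+1}-G_t)_{ik}$. Put
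$$S_s=\frac{JG_sJ}{\sqrt n},\qquad Y_t=S_t+tU+\sum_{1\le s<t}\frac\omega sX_s .\tag{A.1}$$
At $t=0$, the term $(\omega/t)X_t$ is read as zero.

In orthonormal bases, $S_s$ is an $(n-1)\times(m-1)$ matrix with independent $N(0,s/n)$ entries. Hence $\|S_s\|\to x_s^{\rm e}$ (Geman, 1980). For $x=x_s(\theta)$ with $\theta>\theta_s^{\rm e}$, the law of Marchenko and Pastur (1967) gives
$$\frac1n\operatorname{tr}(x^2-S_sS_s^\top)^{-1}\to\frac1{\theta f_2},\qquad \frac1m\operatorname{tr}(x^2-S_s^\top S_s)^{-1}\to\frac1{\theta f_1}.\tag{A.2}$$
The limiting laws have no atom in $(0,\infty)$. By interlacing, if $F$ has bounded rank and $j$ is fixed, then
$$\sigma_j(S_s+F)\ge x_s^{\rm e}-o(1).\tag{A.3}$$

### A.2 Supporting Lemmas and Proofs

**Lemma A.1.** *Let $\theta>\theta_t^{\rm e}$, $\|M\|\le x_t(\theta)-c$ with $c>0$, and $\mathcal R=\mathcal R_t(\theta;M)$. Let $\widetilde F=V\Gamma V^\top$, where $V$ has a fixed number of columns. For fixed $j$, let $\chi_j$ be the $j$th largest eigenvalue of $\mathcal R^{1/2}\widetilde F\mathcal R^{1/2}$. Then $\chi_j$ is a continuous function of $(V^\top\mathcal RV,\Gamma)$, and*
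$$\sigma_j(M+F)-x_t(\theta)=c_j(\chi_j-1),$$
*where $c_j$ lies between two positive constants.*

*Proof.* Put $x=x_t(\theta)$ and $\mathcal D=\operatorname{diag}\{(f_1/f_2)^{1/4}I,(f_2/f_1)^{1/4}I\}$. Then $\mathcal R^{-1}=\mathcal D(xI-\widetilde M)\mathcal D$, so $\mathcal R$ is positive definite, and $\mathcal R$ and $\mathcal R^{-1}$ are bounded. Moreover,
$$\mathcal R^{1/2}\widetilde F\mathcal R^{1/2}-I=\mathcal R^{1/2}\mathcal D(\widetilde M+\widetilde F-xI)\mathcal D\mathcal R^{1/2}.$$
Congruence by a matrix multiplies each ordered eigenvalue by a factor between its extreme squared singular values (Ostrowski's theorem; Horn and Johnson, 2013, Theorem 4.5.9). This proves the identity. The nonzero eigenvalues of $\mathcal R^{1/2}\widetilde F\mathcal R^{1/2}$ are those of $\Sigma^{1/2}\Gamma\Sigma^{1/2}$, where $\Sigma=V^\top\mathcal RV$. This proves continuity. ∎

**Lemma A.2.** *Let $t\ge0$. Let each of $v,v'$ be either sparse, or bounded and $\mathcal F_t$-measurable. For $F=0$ and every $\theta>\theta_{t+1}^{\rm e}$,*
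$$v^\top\mathcal R_{t+1}(\theta;S_{t+1}+F)v'=v^\top\mathcal R_t(\theta;S_t+F)v'+o(1).$$
*The same holds for all large $\theta$ when $F$ is $\mathcal F_t$-measurable with bounded rank and norm.*

*Proof.* Take $F=0$ and write $\mathcal R_s=\mathcal R_s(\theta;S_s)$ for $t\le s\le t+1$. On this interval,
$$x_s(\theta)^2-(x_s^{\rm e})^2=(\theta-\sqrt\rho\,s/\theta)^2\ge c>0.$$
The bound $\|S_s\|\le x_s^{\rm e}+o(1)$ holds uniformly in $s$, by a finite grid and Lévy's maximal inequality. We may therefore stop the process when $\|\mathcal R_s\|$ reaches a suitable constant. The probability that this happens tends to zero.

Let $\mathcal R_{11},\mathcal R_{22}$ denote the diagonal blocks of $\mathcal R_s$. Itô's formula gives
$$d\mathcal R_s=\mathcal R_s\,d\widetilde S_s\,\mathcal R_s+\mathcal R_s\Bigl[\operatorname{diag}\Bigl\{\Bigl(\frac{\operatorname{tr}\mathcal R_{22}}n-\frac\rho\theta\Bigr)I,\Bigl(\frac{\operatorname{tr}\mathcal R_{11}}n-\frac1\theta\Bigr)I\Bigr\}+O(n^{-1})\Bigr]\mathcal R_s\,ds .$$
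By (A.2) and bounded convergence, the integrated drift is $o(1)$ in operator norm.

For $\mathcal F_t$-measurable unit vectors, the martingale part of $v^\top\mathcal R_sv'$ has quadratic variation at most $C/n$. It therefore exceeds $\epsilon$ in absolute value with probability at most $2e^{-cn\epsilon^2}$. Taking a $1/4$-net on each possible support gives at most $\binom{n+m}{k_n}9^{k_n}=e^{o(n)}$ deterministic vectors. A union bound over these nets covers all sparse vectors.

For general $F$, write $\widetilde F=V\Gamma V^\top$ with orthonormal columns in $V$. For large $\theta$, the resolvent with $F$ equals
$$\mathcal R+\mathcal RV\Gamma(I-V^\top\mathcal RV\Gamma)^{-1}V^\top\mathcal R,$$
where $\mathcal R$ is the resolvent without $F$ and $\|V^\top\mathcal RV\Gamma\|\le1/2$. Apply the case $F=0$ to $v$, $v'$ and the columns of $V$. ∎

Define $\Psi_t=x_{t+1}\circ x_t^{-1}$, so that $\Psi_t(x_t(\theta))=x_{t+1}(\theta)$ for all $\theta\ge0$. The function $\Psi_t$ is continuous and nondecreasing. It is strictly increasing where it exceeds $x_{t+1}^{\rm e}$.

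**Lemma A.3.** *If $t\ge0$ and $F$ is $\mathcal F_t$-measurable with bounded rank and norm, then for fixed $j$,*
$$\sigma_j(S_{t+1}+F)=\Psi_t\{\sigma_j(S_t+F)\}+o(1).$$

*Proof.* Fix $\theta>\theta_{t+1}^{\rm e}$ and $\epsilon>0$. Apply Lemma A.1 at time $t$ with $M=S_t$ and at time $t+1$ with $M=S_{t+1}$. By Lemma A.2, the two values of $\chi_j$ differ by $o(1)$. Thus, with probability tending to one,
$$\sigma_j(S_t+F)>x_t(\theta)+\epsilon\ \Longrightarrow\ \sigma_j(S_{t+1}+F)>x_{t+1}(\theta),$$
$$\sigma_j(S_t+F)<x_t(\theta)-\epsilon\ \Longrightarrow\ \sigma_j(S_{t+1}+F)<x_{t+1}(\theta).$$
Use these implications on a fine finite grid of $\theta$, together with (A.3). ∎

The next lemma will show that the Poisson likelihood gains nothing from placing large entries on a small block. Write
$$\Phi(Y)=\tfrac12\sum_{j\le d}\{\sigma_j(Y)-\tau_t\}_+^2 .$$

**Lemma A.4.** *Let $t\ge1$ and let $Y-S_t$ have bounded rank and norm. Suppose that, for all large $\theta$ and every sparse $y$,*
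$$y^\top\mathcal R_t(\theta;Y)y=1/\theta+o(1).\tag{A.4}$$

*(i) If $p,q$ are bounded, $Yq=\sigma p+o(1)$, $Y^\top p=\sigma q+o(1)$ and $\sigma\ge c>0$, then $p$ and $q$ are diffuse.*

*(ii) Let $\Delta$ be bounded, of rank at most $d$, and supported on a small block. Let $\delta_j$ be its singular values. Then*
$$\Phi(Y+J\Delta J)\le\Phi(Y)+\tfrac12\sum_{j\le d}\{\delta_j^2-(\theta_t^{\rm e})^2\}_++o(1).$$

*Proof.* (i) Take $y=(y_1,0)$. By (A.4) and (A.2), the spectral measure of $YY^\top$ at $y_1$ has the same limiting Stieltjes transform on a half-line as the Marchenko–Pastur law. The supports are bounded, so the measure converges weakly to that law in probability. Its mass on $[\sigma^2-\epsilon,\sigma^2+\epsilon]$ is therefore small for small $\epsilon$, uniformly in $\sigma\ge c$. Since $YY^\top p=\sigma^2p+o(1)$, the vector $p$ lies within $o(1)$ of the corresponding spectral subspace. Hence $y_1^\top p=o(1)$. The argument for $q$ is the same.

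(ii) Fix $\epsilon>0$. Split the singular value decomposition as $Y=Y_>+Y_\le$ at the level $x_t^{\rm e}+\epsilon$. The matrix $Y_>$ has bounded rank by interlacing, and its singular vectors are diffuse by (i). This has two consequences. First, up to $o(1)$, the top singular values of $Y+J\Delta J$ are the top values in the union of those of $Y_>$ and those of $Y_\le+J\Delta J$. Second, (A.4) holds for $Y_\le$.

The function $\theta\mapsto y^\top\mathcal R_t(\theta;Y_\le)y$ is analytic and locally uniformly bounded in a complex neighborhood of the half-line $\{\theta:x_t(\theta)>x_t^{\rm e}+\epsilon\}$. Vitali's theorem, applied along almost surely convergent subsequences, extends (A.4) for $Y_\le$ to this half-line.

Apply Lemma A.1 with $M=Y_\le$, taking for $V$ the projected singular vectors of $\Delta$. Polarization gives $V^\top\mathcal RV=I/\theta+o(1)$, so $\chi_j=\delta_j/\theta+o(1)$. It follows that
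$$\sigma_j(Y_\le+J\Delta J)\le x_t(\delta_j)+\epsilon+o(1).$$
By (A.3), each value that enters the top $d$ from this matrix replaces a singular value of $Y$ that is at least $x_t^{\rm e}-o(1)$. Finally, $0\le\tau_t\le x_t^{\rm e}$ and $x_t(\delta)^2=\delta^2+(1+\rho)t+\rho t^2/\delta^2$ above the edge, so
$$\{x_t(\delta)-\tau_t\}^2-(x_t^{\rm e}-\tau_t)^2\le x_t(\delta)^2-(x_t^{\rm e})^2\le\{\delta^2-(\theta_t^{\rm e})^2\}_+ .$$
Sum over $j$ and let $\epsilon\to0$. ∎

### A.3 Reduction of the Poisson Loop

**Proposition A.1.** *For each fixed $t\ge1$, $\widehat Y_t=Y_t+o(1)$, and $Y_t-S_t$ has bounded rank and norm. Write the singular value decomposition of $X_t$ as $\sum_{j\le d}p_jq_j^\top$, with $\|p_j\|=\|q_j\|$ nonincreasing, and put $\sigma_j=\sigma_j(Y_t)$. Then*
$$\|p_j\|^2=\sigma_j-\tau_t+o(1),\qquad Y_tq_j=\sigma_jp_j+o(1),\qquad Y_t^\top p_j=\sigma_jq_j+o(1).\tag{A.5}$$

*Proof.* We prove the following two statements by induction on $t$.

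- **(H1)** The matrices $\bar Y_t$ and $Y_t-S_t$ are bounded, and $\widehat Y_t=Y_t+o(1)$. All row and column totals of $B^{(t)}$ are within constant factors of $tm\mu$ and $tn\mu$, respectively.
- **(H2)** For all large $\theta$ and every sparse $y$, (A.4) holds for $Y_t$, and $\widetilde U\mathcal R_t(\theta;Y_t)y=o(1)$.

Both hold at $t=0$, where $\mathcal R_0=I/\theta$. Steps 1–3 deduce (A.5) from them when $t\ge1$. Steps 4 and 5 advance the induction. At $t=0$, these two steps apply with $H=0$.

*Step 1: Preliminary bounds.* For a feasible parameter, put $H_{ik}=\eta_{ik}-\log(t\mu)$. Write $t\sqrt{\mu/n}\,H=X+A$, where $X=t\sqrt{\mu/n}\,ZW^\top$ and $A$ is additive. Up to an additive constant, $t/n$ times the objective (2) equals
$$\frac{t^2\mu}n\sum_{i,k}(e^{H_{ik}}-1-H_{ik})-\langle\bar Y_t,X+A\rangle+\frac{t\zeta_t}{2n}(\|Z\|_F^2+\|W\|_F^2).\tag{A.6}$$
The last term is at least $\{\tau_t+o(1)\}\|X\|_*$, with equality for balanced factors.

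At a minimizer, the fitted row and column totals equal the observed ones. Since $|z_i^\top w_k|\le R^2$, the number $e^{\beta_i+\gamma_k}$ is within a constant factor of $B_{i+}B_{+k}/B_{++}$, where $+$ denotes summation. By (H1), $\|H\|_\infty$ is bounded, so $e^{H_{ik}}-1-H_{ik}\ge cH_{ik}^2$. Comparison with $H=0$ gives
$$c\|X_t+A\|_F^2\le\langle\bar Y_t,X_t+A\rangle\le\sqrt{d+2}\,\|\bar Y_t\|\,\|X_t+A\|_F .$$
Hence $X_t$ and $A$ are bounded.

If $\|H\|_\infty\le C$ and $\|H\|_F^2\le Cn/\mu$, then at most $Cn/\sqrt\mu$ entries of $H$ exceed $\mu^{-1/4}$ in absolute value. These entries lie in a small block. Off that block, $e^{H_{ik}}-1-H_{ik}=\{1+o(1)\}H_{ik}^2/2$ uniformly. On the block, it lies between $0$ and $CH_{ik}^2$.

*Step 2: The minimizer is not localized.* Define
$$Q_Y(X)=\tfrac12\|X\|_F^2-\langle Y,X\rangle+\tau_t\|X\|_*,\qquad \Lambda=\tfrac12\|A\|_F^2-\langle\bar Y_t,A\rangle,$$
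where $A$ is the additive part of the minimizer. By von Neumann's trace inequality, every $X$ of rank at most $d$ with singular values $s_j$ satisfies
$$Q_Y(X)+\Phi(Y)\ge\tfrac12\sum_{j\le d}\bigl[s_j-\{\sigma_j(Y)-\tau_t\}_+\bigr]^2 .\tag{A.7}$$
The soft-thresholded rank-$d$ singular value decomposition of $Y$ attains $Q_Y=-\Phi(Y)$.

Let $\Delta$ be the restriction of $X_t$ to the small block of Step 1. It has rank at most $d$. By Step 1, the minimum of (A.6) is at least
$$Q_{Y_t}(X_t)+\Lambda-\tfrac12\|\Delta\|_F^2-o(1).$$

For an upper bound, take the soft-thresholded rank-$d$ decomposition of $Y_t$. Its unit singular vectors are diffuse by (A.3) and Lemma A.4(i). Set their entries larger than $n^{-1/4}$ in absolute value to zero, and recenter. Each vector has at most $\sqrt n$ such entries, so it changes by $o(1)$. The corresponding balanced factors $Z,W$ have entries $O(\mu^{-1/4})$ and are feasible.

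Combine these factors with the same additive part $A$. The resulting $H$ satisfies the two bounds at the end of Step 1, and the resulting $X+A$ is $o(1)$ on every small block. The value of (A.6) at this parameter is therefore $-\Phi(Y_t)+\Lambda+o(1)$. Hence
$$Q_{Y_t}(X_t)-\tfrac12\|\Delta\|_F^2\le-\Phi(Y_t)+o(1).\tag{A.8}$$

Since $\langle J\Delta J,X_t\rangle=\|\Delta\|_F^2$, the left side of (A.8) equals $Q_{Y_t+J\Delta J}(X_t)+\frac12\|\Delta\|_F^2$. Therefore (A.7) gives
$$\tfrac12\|\Delta\|_F^2\le\Phi(Y_t+J\Delta J)-\Phi(Y_t)+o(1).$$
By Lemma A.4(ii), $\sum_j\min\{\delta_j^2,(\theta_t^{\rm e})^2\}=o(1)$. Thus $\Delta=o(1)$, and (A.8) becomes
$$Q_{Y_t}(X_t)\le-\Phi(Y_t)+o(1).\tag{A.9}$$

*Step 3: Approximate singular pairs.* Equations (A.3), (A.7) and (A.9) give the first part of (A.5). Now consider
$$\tfrac12\Bigl\|\sum_jp_jq_j^\top\Bigr\|_F^2-\Bigl\langle Y_t,\sum_jp_jq_j^\top\Bigr\rangle+\frac{\tau_t}2\sum_j(\|p_j\|^2+\|q_j\|^2)$$
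as a function of arbitrary centered vectors $p_j,q_j$. It is always at least $-\Phi(Y_t)$, and at the factors of $X_t$ it equals $Q_{Y_t}(X_t)$. It is quadratic in each $p_j$, with bounded Hessian. By (A.9), its gradient $(\|q_j\|^2+\tau_t)p_j-Y_tq_j$ is $o(1)$. The same holds for $q_j$. This proves (A.5). By Lemma A.4(i), the vectors $p_j,q_j$ are diffuse.

*Step 4: The next counts.* By (1), the next increments have means $\nu_{ik}=\mu e^{L_{ik}}$, where
$$L_{ik}=u_{ik}+\omega H_{ik}-c_i,\qquad c_i=\log\Bigl(\frac1m\sum_ke^{u_{ik}+\omega H_{ik}}\Bigr).$$
The exponents are bounded, so $|c_i|\le Cm^{-1}\sum_k|u_{ik}+\omega H_{ik}|$. Consequently $\|L\|_\infty$ is bounded, and
$$\sqrt{\mu/n}\,L=U+\frac\omega tX_t+\text{a bounded additive matrix}.$$
As in Step 1, $|L_{ik}|\le\mu^{-1/4}$ off a small block. On that block, $\sqrt{\mu/n}\,L$ is $o(1)$ by Step 3. It follows that $(\nu-\mu\mathbf 1\mathbf 1^\top)/\sqrt{n\mu}=\sqrt{\mu/n}\,L+o(1)$.

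Put $\xi_{ik}=(B^{(t+1)}_{ik}-B^{(t)}_{ik}-\nu_{ik})/\sqrt\mu-g_{ik}$. Given $\mathcal F_t$, these variables are independent and centered, with bounded fourth moments. As the Poisson mean grows, the standardized quantile transform converges to $g_{ik}$ in $L^4$, by the central limit theorem and bounded eighth moments. The fourth moments of $\xi_{ik}$ are therefore uniformly $o(1)$ off the small block. Latała (2005) proves, for independent centered entries, that
$$\mathbb E\|\xi\|\le C\Bigl\{\max_i\Bigl(\sum_k\mathbb E\xi_{ik}^2\Bigr)^{1/2}+\max_k\Bigl(\sum_i\mathbb E\xi_{ik}^2\Bigr)^{1/2}+\Bigl(\sum_{i,k}\mathbb E\xi_{ik}^4\Bigr)^{1/4}\Bigr\}.$$
Conditionally on $\mathcal F_t$, the right side is $o(\sqrt n)$. Hence
$$\bar Y_{t+1}-\bar Y_t=\sqrt{\mu/n}\,L+(G_{t+1}-G_t)/\sqrt n+o(1).$$
Double centering gives $\widehat Y_{t+1}=Y_{t+1}+o(1)$. Poisson concentration controls the row and column totals, because $\nu_{ik}\asymp\mu$. This proves (H1) at $t+1$.

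*Step 5: Sparse vectors.* Let $\theta$ be large and $y$ sparse. Put
$$\mathcal R=\mathcal R_t(\theta;Y_t),\qquad \mathcal R'=\mathcal R_t\bigl(\theta;Y_t+U+\tfrac\omega tX_t\bigr).$$
By (A.5), $\mathcal R$ maps $(p_j,0)$ and $(0,q_j)$ to bounded combinations of these two vectors, up to $o(1)$. Both vectors are diffuse, so $\widetilde X_t\mathcal Ry=o(1)$. Also $\widetilde U\mathcal Ry=o(1)$ by (H2). Thus
$$\mathcal R'y-\mathcal Ry=\mathcal R'\bigl(\widetilde U+\tfrac\omega t\widetilde X_t\bigr)\mathcal Ry=o(1).$$
Lemma A.2, with the $\mathcal F_t$-measurable matrix $F=Y_{t+1}-S_{t+1}$, now gives (H2) at $t+1$. ∎

### A.4 Proof of Theorem 1

*Step 1: Before the recovery time.* Put $M_t=Y_t-tU$. We show by induction that, for $1\le t\le T_*$ and every fixed real $s$,
$$\|M_t+sU\|\to x_t(\max\{\theta_t,|s|\lambda\}),\qquad \sigma_d(M_t)\to x_t(\theta_t).\tag{A.10}$$
For $t=1$, this is Lemma A.3 at time $0$ with $F=sU$.

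Suppose (A.10) holds at some $t<T_*$, and put $x=x_t(\theta_t)$. Choose $\epsilon>0$ with $(t+\epsilon)\lambda\le\theta_t$. For both $M=M_t$ and $M=Y_t$, (A.10) gives $\|M\pm\epsilon U\|\to x$. By the parallelogram law, every bounded vector $q$ satisfies
$$\|Mq\|^2+\epsilon^2\|Uq\|^2\le x^2\|q\|^2+o(1).\tag{A.11}$$
The same holds for the transposes.

First take $M=M_t$. By (A.11), $U$ is $o(1)$ on the top $d$ right singular vectors of $M_t$. Hence $\sigma_j(Y_t)\to x$ for all $j\le d$. Next take $M=Y_t$. By (A.5) and (A.11), $Uq_j=o(1)$ and $U^\top p_j=o(1)$. Together with Proposition A.1, this proves the conclusions of part (a) at time $t$.

If $x=\tau_t$, then $X_t=o(1)$ and $\theta_t^+=\theta_t$. Otherwise, the normalized $p_j,q_j$ are $d$ approximate singular pairs of $M_t+sU$ with value $x$, for every $s$. Up to $o(1)$, the matrix $M_t+sU$ is then block diagonal, with one block equal to $xI_d$. Adding $(\omega/t)X_t$ changes this block to $x_t(\theta_t^+)I_d$ and leaves the other block unchanged. In both cases,
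$$\bigl\|M_t+\tfrac\omega tX_t+sU\bigr\|\to x_t(\max\{\theta_t^+,|s|\lambda\}),\qquad \sigma_d\bigl(M_t+\tfrac\omega tX_t\bigr)\to x_t(\theta_t^+).$$
Lemma A.3 gives (A.10) at $t+1$. This completes the induction and part (a).

*Step 2: At the recovery time.* For $t=T_*$ and small $|s|$, (A.10) gives $\|Y_t+sU\|\to x_t(\lambda t+\lambda s)$. By (A.5), $\sigma_1(X_t)\to x_t(\lambda t)-\tau_t>0$ and $\widehat a^\top Y_t\widehat b=\|Y_t\|+o(1)$. Since $\widehat a^\top(Y_t+sU)\widehat b\le\|Y_t+sU\|$, we obtain
$$s\lambda\,\mathcal O_t\le x_t(\lambda t+\lambda s)-x_t(\lambda t)+o(1).$$
Letting $s\to0$ from both sides gives $\mathcal O_t\to x_t'(\lambda t)=\Omega(\lambda^2t)$. This proves part (b).

*Step 3: After the recovery time.* We use induction from $T_*$. Suppose that $\mathcal O_t\ge c$ and $\|Y_t\|\ge x_t^{\rm e}+c$ with probability tending to one, and put $Y'=Y_t+(\omega/t)X_t$. The triangle inequality and evaluation at $(\widehat a,\widehat b)$ give
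$$\|Y'\|=\sigma_1+\tfrac\omega t(\sigma_1-\tau_t)+o(1),\qquad \|Y'+U\|\ge\|Y'\|+\lambda c-o(1).\tag{A.12}$$
It suffices to show that $\|Y_{t+1}\|\ge x_{t+1}^{\rm e}+c'$ for some $c'>0$. Indeed, (A.5) and Lemma A.3 then give
$$\lambda\,\mathcal O_{t+1}\ge\|Y_{t+1}\|-\|Y_{t+1}-U\|-o(1)=\Psi_t(\|Y'+U\|)-\Psi_t(\|Y'\|)-o(1).$$
The right side is bounded away from zero, by (A.12) and the strict monotonicity of $\Psi_t$ above the edge.

Suppose first that $\theta_s>\theta_s^{\rm e}$ for all $s>T_*$. The bound $\|Y_t\|\ge x_t(\theta_t)-o(1)$ holds at $T_*$. It propagates by (A.12), Lemma A.3 and the monotonicity of (3). This gives the required $c'$.

Suppose instead that $d=r=1$. We claim that, for fixed $s>0$,
$$\|Y'+sU\|\ge\|Y_t+sU\|-o(1).\tag{A.13}$$
Choose signs so that $a_1^\top\widehat a>0$ and $b_1^\top\widehat b>0$. Let $(p,q)$ be a top unit singular pair of $Y_t+sU$.

If $p^\top Uq\le0$, then $\|Y_t+sU\|\le\|Y_t\|$, and evaluation at $(\widehat a,\widehat b)$ proves (A.13). Otherwise, choose signs so that $a_1^\top p>0$ and $b_1^\top q>0$. Replace the coefficient of $\widehat a$ in $p$ and the coefficient of $\widehat b$ in $q$ by their absolute values. This does not decrease $a_1^\top p$ or $b_1^\top q$. By (A.5), it decreases $p^\top Y_tq$ by at most $o(1)$. It also makes $p^\top X_tq\ge0$. This proves (A.13).

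The bound $\|Y_t+sU\|\ge x_t(\lambda t+\lambda s)-o(1)$, for all $s\ge0$, holds at $T_*$. It propagates by (A.13) and Lemma A.3. Since $\lambda(t+1)>\theta_{t+1}^{\rm e}$, we again obtain $c'$. This proves part (c).

*Step 4: The long run.* In this step, constants do not depend on $t$. We use an elementary fact. If nonnegative numbers satisfy $v_t\le Ct^\alpha+\sum_{s<t}\omega v_s/s$, then $v_t\le Ct^\alpha/(1-\omega/\alpha)$. This follows by induction from $\sum_{s<t}s^{\alpha-1}\le t^\alpha/\alpha$.

Let $\Pi_t$ project onto the span of the $q_j$, and let $P$ project onto the orthogonal complement of the $a_l$. Since $\kappa=0$, (A.5) gives $X_t=Y_t\Pi_t+o(1)$. By (A.1),
$$\|PY_t\|\le x_t^{\rm e}+\sum_{s<t}\frac\omega s\|PY_s\|+o(1),$$
so $\|PY_t\|\le Ct^\alpha+o(1)$.

Ky Fan's principle gives $\|Y_t\Pi_t\|_F^2+\|Y_t(I-\Pi_t)\|^2\le\sum_{j\le d+1}\sigma_j^2$. Also $(I-P)Y_t$ has rank at most $r\le d$. Therefore
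$$\|Y_t-X_t\|\le\sigma_{d+1}(Y_t)+o(1)\le\|PY_t\|+o(1)\le Ct^\alpha+o(1).$$
Put $E_t=Y_t-tU/(1-\omega)$. By (A.1),
$$E_t=S_t-\frac{\omega U}{1-\omega}+\sum_{s<t}\frac\omega s\{E_s-(Y_s-X_s)\}.$$
The elementary fact gives $\|E_t\|\le Ct^\alpha+o(1)$, which proves part (d). ∎

### A.5 Proof of Theorem 2

We first allow any $\kappa\in[0,1]$. In this section, constants do not depend on $t$. Put $\psi_t=\theta_t^2/t$ and $\psi_t^+=(\theta_t^+)^2/t$. For $\psi\ge\sqrt\rho$, define
$$h(\psi)=\sqrt{\frac{(\psi+1)(\psi+\rho)}\psi},\qquad D(\psi)=\frac{d\log h}{d\log\psi}=\frac12\Bigl(1-\frac1{\psi+1}-\frac\rho{\psi+\rho}\Bigr).$$
Set $D=0$ below $\sqrt\rho$. The function $D$ increases from $0$ to $1/2$ and is Lipschitz in $\log\psi$. It satisfies $D(\psi)\ge c\min\{1,\log(\psi/\sqrt\rho)\}$.

Put $h_t=h(\psi_t)=x_t(\theta_t)/\sqrt t$ and $\omega_t=\omega\{1-\kappa(1+\sqrt\rho)/h_t\}$. The recursion (3) becomes
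$$\log\frac{h_{t+1}}{h_t}=\log\Bigl(1+\frac{\omega_t}t\Bigr)-\int_0^{\log(1+1/t)}D(\psi_t^+e^{-v})\,dv .$$
The integral of $D$ with respect to $\log\psi$ from $\psi_t$ to $\psi_t^+$ is at most $\omega/t$. The lower bound on $D$ therefore gives $\log(\psi_t^+/\psi_t)=O(t^{-1/2})$. Hence
$$\log\frac{h_{t+1}}{h_t}=\frac{\omega_t-D(\psi_t)}t+O(t^{-3/2}).\tag{A.14}$$
Now take $\kappa=0$, so that $\omega_t=\omega$.

*The case $\omega<1/2$.* The equation $D(\psi)=\omega$ is equivalent to
$$(1-2\omega)\psi^2-2\omega(1+\rho)\psi-\rho(1+2\omega)=0,$$
whose positive root is $\psi_\omega$. Outside any neighborhood of this root, the drift $\omega-D$ points toward the root and is bounded away from zero. The steps tend to zero and $\sum1/t=\infty$, so $\psi_t\to\psi_\omega$.

*The case $\omega=1/2$.* The drift is positive and bounded below on bounded sets, and the errors are summable. Hence $\psi_t\to\infty$, and then (A.14) gives $h_t=t^{o(1)}$. Direct calculation gives
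$$h(\psi)^2\{1-2D(\psi)\}=1+\rho+2\rho/\psi .$$
Thus $h_{t+1}^2-h_t^2=\{1+\rho+o(1)\}/t$, and $\psi_t\sim h_t^2\sim(1+\rho)\log t$.

*The case $\omega>1/2$.* Again $\psi_t\to\infty$, and now $h_t=t^{\omega-1/2+o(1)}$. Since $1/2-D(\psi)=O(1/\psi)$, the series $\sum\{1/2-D(\psi_t)\}/t$ converges. Summing (A.14) gives $h_t\sim Kt^{\omega-1/2}$ for some $K\in(0,\infty)$. Hence $\theta_t\sim Kt^\omega$.

*The recovery time.* For $\omega<1$, we have $\theta_t=o(t)$, so $T_*$ is finite. Also $T_*>\sqrt\rho/\lambda^2$, which tends to infinity as $\lambda\to0$. The definition of $T_*$ gives
$$\psi_{T_*}<\lambda^2T_*\le\psi_{T_*-1}+\lambda^2 .$$
Substituting the three expansions gives the stated recovery times. The overlap limits follow because $\Omega$ is continuous and tends to $1$ at infinity. For $\omega\ge1$, the positive sequence $\theta_t/t$ has a positive or infinite limit, so its infimum is positive. ∎

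### A.6 Proof of Corollary 1

Let $\kappa=1$. If $\theta_t=\theta_t^{\rm e}$, then $x_t(\theta_t)=\tau_t$, and (3) gives $\theta_{t+1}=\theta_{t+1}^{\rm e}$. Part (a) follows by induction and Theorem 1.

Let $\kappa<1$ and $\omega>0$. Since $h_t\ge1+\sqrt\rho$, we have $\omega_t\ge\omega(1-\kappa)$. Choose $\psi'>\sqrt\rho$ with $D(\psi')\le\omega(1-\kappa)/2$. By (A.14), for large $t$, $\log h_t$ increases by at least $c/t$ whenever $\psi_t\le\psi'$. The steps tend to zero, so $\liminf\psi_t\ge\psi'$. Finally, $\lambda^2T_*>\psi_{T_*}$ whenever $T_*$ is finite, and $T_*\to\infty$ as $\lambda\to0$. This proves part (b). ∎
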